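# DECONVOLVING A DENSITY IN A CONVEX CLASS: THE MINIMAX RATE UP TO A LOGARITHMIC FACTOR

Claude

*Autonomous unpublished manuscript*

Carrasco and Florens (2011) bounded the mean integrated square error (MISE) of a Tikhonov deconvolution estimator under a source condition of order $\beta$. We determine, up to a factor $O(\log^2 n)$, the smallest MISE that any estimator can guarantee under this condition. The result covers every known error density, every pair of weights that makes the convolution operator Hilbert–Schmidt, and every $\beta>0$. The characteristic function of the error may vanish. The result follows from a finite-sample inequality: over any convex, totally bounded class of densities, the lower bound given by Fano's lemma is attained up to a constant times the squared logarithm of the metric entropy. In the normal example of Carrasco and Florens, the minimax MISE is $n^{-\kappa}$ up to powers of $\log n$, where $\kappa$ is the value of a planar obstacle problem. There we show that $\kappa>\beta/(\beta+1)$, whereas no deterministic spectral filter has an exponent above $\beta/(\beta+1)$. The upper bounds are existence results and do not come with a fast algorithm.

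## 1. INTRODUCTION

Let $Y_1,\dots,Y_n$ be independent copies of

$$Y=X+\varepsilon,$$

where $X$ has an unknown density $f$ and the independent error $\varepsilon$ has a known density $g$. The observations then have density $h=Tf=g*f$. We ask how well $f$ can be estimated.

Carrasco and Florens (2011), hereafter CF, make $T$ a Hilbert–Schmidt operator between two weighted spaces $L^2_{\pi_X}$ and $L^2_{\pi_Y}$. Let $(\lambda_j,\varphi_j,\psi_j)$ be its singular system. Their main rate result (CF, Prop. 2) assumes the source condition

$$\|f\|_\beta^2=\sum_j\lambda_j^{-2\beta}\langle f,\varphi_j\rangle^2<\infty, \tag{1.1}$$

together with injectivity of $T$ and a variance bound. It states that Tikhonov regularization achieves

$$MISE=O\big(n^{-(\beta\wedge2)/((\beta\wedge2)+2)}\big). \tag{1.2}$$

We replace (1.2) by upper and lower bounds that match up to a logarithmic factor for each error density and each admissible pair of weights. Let $r_n$ be the largest separation of $M\ge2$ densities in the class whose convolutions with $g$ lie within Kullback–Leibler divergence $(\log M)/(2n)$ of a common center. Proposition 1 shows that the minimax MISE $\mathcal R_n$ over any convex, totally bounded class satisfies

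$$r_n^2/80\le\mathcal R_n\le64\,\ell_n^2\,r_n^2.$$

Here $\ell_n$ is essentially the logarithm of the metric entropy, and it is $O(\log n)$ on balls of the norm (1.1). The lower bound is Fano's, and our contribution is the upper bound. It needs neither injectivity nor a variance bound.

A second contribution is to show that the optimal rate can be polynomially faster than the rate of every deterministic spectral filter. For the normal errors and normal weights of their Example 1, CF (Cor. 1) obtain the rate $n^{-1/2}$ when $\langle f,\varphi_j\rangle=O(\lambda_j)$. We identify the minimax exponent in that example for every $\beta$. When $\beta=1$ and the error and $\pi_Y$ have equal variances, it exceeds $0.616$, while filters cannot exceed $1/2$.

We now turn to earlier work. Bissantz, Hohage, Munk, and Ruymgaart (2007) analyze general spectral filters, including filters that do not saturate at $\beta=2$. Johannes (2009) studies source conditions in the Fourier domain. Rates for supersmooth densities are given by Lacour (2006), Butucea and Tsybakov (2008), and Kim and Sen (2026). Wager (2015) uses Hermite expansions in a local analysis of normal deconvolution. Errors whose characteristic function has zeros are treated by Hall and Meister (2007), Belomestny and Goldenshluger (2021), and Goldenshluger and Kim (2021). The matching lower bounds in this literature concern particular families of errors and smoothness classes.

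The closest general results are of two kinds. First, entropy determines the minimax rate when the loss is comparable to a statistical distance between the observed laws (Le Cam, 1973; Birgé, 1983; Yang and Barron, 1999; and, for convex classes of densities, Shrotriya and Neykov, 2022). This comparability fails in an ill-posed problem. Second, for a single linear functional over a convex class, two-point lower bounds are sharp (Donoho and Liu, 1991; Juditsky and Nemirovski, 2009; Polyanskiy and Wu, 2019). Two points do not suffice in general for estimating a whole function. For indirect Gaussian observations, Juditsky and Nemirovski (2018) obtain the risk up to a logarithm over sets defined by quadratic constraints. We know of no earlier characterization that allows indirect i.i.d. observations, a function-valued target, and an arbitrary totally bounded convex class.

Section 2 describes the method. Section 3 gives the rates and treats unknown $\beta$. Section 4 discusses isolated zeros, and Section 5 concludes. All proofs are in the Appendix.

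## 2. METHOD

### 2.1. Intuition and Overview

It is enough to bound the Bayes risk of an arbitrary prior. Cover the class by small balls, and suppose that an oracle reveals the label $V$ of a ball containing $f$. With this label, estimation is easy. We remove the oracle in stages.

The sample cannot carry more information about $V$ than the entropy of $V$. Hence, at some sample size, the predictive densities of the next observation with and without $V$ are close. This use of the chain rule follows Yang and Barron (1999).

Both predictive densities are convolutions of $g$ with posterior means, and by convexity these posterior means belong to the class. The posterior means for the different labels therefore form a configuration of the kind used in Fano's lemma. Not many of them can be more than $r_n$ apart. Merging nearby labels roughly halves the entropy of $V$ and adds at most $r_n^2$ to the risk. After logarithmically many stages the label is no longer needed.

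### 2.2. Setting and Estimator

Let $\pi_X$ and $\pi_Y$ be nonnegative weights. As in CF, we consider only densities $f$ that vanish where $\pi_X$ does. We write $\|f\|^2=\int f^2\pi_X$ and $\|Tf\|^2=\int(Tf)^2\pi_Y$. For a class $\mathcal F$ of densities, the minimax MISE is

$$\mathcal R_n=\mathcal R_n(\mathcal F)=\inf_{\hat f}\sup_{f\in\mathcal F}\mathrm E_f\|\hat f-f\|^2.$$

**Assumption 1.** The class $\mathcal F$ is convex, is totally bounded in $L^2_{\pi_X}$, and has at least two elements.

Let $\mathcal E(r)$ be the logarithm of the smallest number of closed balls of radius $r$ that cover $\mathcal F$. The next assumption is Assumption 2 of CF. We use it only for source classes.

**Assumption 2.** $\iint g(y-x)^2\,\pi_Y(y)/\pi_X(x)\,dx\,dy<\infty$, where $x$ ranges over $\{\pi_X>0\}$.

Under Assumption 2, the nonzero singular values $\lambda_0\ge\lambda_1\ge\cdots$ are square summable. We define $\|f\|_\beta$ by (1.1) if $f$ is orthogonal to the null space $\mathcal N(T)$, and as $\infty$ otherwise. The source class is

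$$\mathcal F_\beta(R)=\Big\{f\ge0:\ \int f=1,\ \|f\|_\beta\le R\Big\}.$$

It is convex and totally bounded.

Throughout, a prior $\Pi$ is a finitely supported distribution on $\mathcal F$. We draw $F$ from $\Pi$ and, given $F$, draw $Y_1,Y_2,\dots$ independently from $g*F$. Write $Y^t=(Y_1,\dots,Y_t)$. The Bayes risk

$$\mathcal B_t(\Pi)=\mathrm E\big\|F-\mathrm E[F\mid Y^t]\big\|^2$$

is nonincreasing in $t$.

**LEMMA 1.** *Let $\mathcal F$ be nonempty, convex, and bounded.*

(a) *The infimum defining $\mathcal R_n$ is attained, and $\mathcal R_n=\sup_\Pi\mathcal B_n(\Pi)$.*

(b) *$\mathcal R_n\le2k\,\mathcal R_{kn}$ for every integer $k\ge1$.*

Part (a) is standard. The estimator in our upper bounds is the minimizer that it provides, and the task is to find the risk of this estimator.

For densities $f,f'$, put $h=g*f$, $h'=g*f'$, and

$$K(f,f')=\int h\log\frac h{h'},\qquad d^2(f,f')=\int\big(\sqrt h-\sqrt{h'}\big)^2.$$

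Recall that $d^2\le K$. Let $\mathrm{Ent}(\cdot\mid\cdot)$ denote conditional Shannon entropy, averaged over the conditioning variable.

**LEMMA 2.** *Let $V$ be a function of $(F,Y^s)$ with finitely many values. For every integer $m\ge1$, there is a nonrandom $t$ with $s\le t<s+m$ such that*

$$\mathrm E\,K\big(\mathrm E[F\mid Y^t,V],\ \mathrm E[F\mid Y^t]\big)\le\mathrm{Ent}(V\mid Y^s)/m.$$

**Example 1 (Normal error).** This is Example 1 of CF, rescaled so that $\varepsilon\sim\mathcal N(0,1)$. The weights $\pi_Y$ and $\pi_X$ are the densities of $\mathcal N(0,\sigma_Y^2)$ and $\mathcal N(0,1+\sigma_Y^2)$. With $\rho=\sigma_Y^2/(1+\sigma_Y^2)$, we have $\lambda_j^2=\rho^j$. The functions $\varphi_j$ and $\psi_j$ are the orthonormal Hermite polynomials for $\pi_X$ and $\pi_Y$.

## 3. RATES OF CONVERGENCE AND ADAPTATION

### 3.1. Rate of the MISE for a General Error

Define

$$r_n=\sup\Big\{\min_{1\le i<j\le M}\|f_i-f_j\|:\ M\ge2,\ \ f_0,\dots,f_M\in\mathcal F,\ \ \max_iK(f_i,f_0)\le\frac{\log M}{2n}\Big\}. \tag{3.1}$$

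We also use the two-point modulus of Donoho and Liu (1991),

$$\omega_n=\sup\{\|f-f'\|:\ f,f'\in\mathcal F,\ d^2(f,f')\le1/n\}.$$

**LEMMA 3.** *Let Assumption 1 hold.*

(a) *For all $f,f'\in\mathcal F$, $\ \|f-f'\|^2\le(r_n\wedge\omega_n)^2\{1+3n\,d^2(f,f')\}$.*

(b) *Suppose that $\Phi$ is concave and nondecreasing, and that $\|f-f'\|^2\le\Phi(d^2(f,f'))$ on $\mathcal F$. Then $\mathcal R_n\le r^2+\Phi(\mathcal E(r)/n)$ for every $r>0$.*

Part (a) gives $r_n\ge cn^{-1/2}$ for some $c>0$. Hence

$$\ell_n=1+\big\lceil\log_2\max\{1,\mathcal E(r_n)\}\big\rceil$$

is finite. We can now state the main result.

**PROPOSITION 1.** *Under Assumption 1, for every error density $g$ and every $n\ge1$,*

$$\frac{r_n^2}{80}\le\mathcal R_n\le64\,\ell_n^2\,r_n^2.$$

**COROLLARY 1.** *Let Assumption 2 hold, let $\beta>0$, and suppose that $\mathcal F=\mathcal F_\beta(R)$ has at least two elements.*

(a) *For large $n$, $\ r_n^2/80\le\mathcal R_n\le Cr_n^2\log^2n$. If the $\lambda_j$ decay at least geometrically, then $\log^2n$ can be replaced by $(\log\log n)^2$.*

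(b) *If $(g*f)\pi_Y$ is bounded uniformly over $f\in\mathcal F$, then $\mathcal R_n=o(n^{-\beta/(\beta+2)})$.*

Part (a) is our replacement for (1.2). Part (b) shows that the method recovers (1.2) without logarithmic loss or saturation. Its hypothesis follows from the sufficient condition that CF give for their Assumption 4, taken uniformly over the class. The bound in (b) is also within reach of spectral cut-off, and we include it only for comparison.

For general convex classes, the factor $\ell_n^2$ cannot be replaced by a factor $o(\ell_n)$.

**Example 2 (A logarithm is needed).** Let $n\ge2$, let $\varepsilon$ be uniform on $[0,1]$, and put $I_j=[2j,2j+1]$. Let $\mathcal F$ consist of the densities

$$f_\theta=\frac1{2n}\sum_{i=1}^n\big\{(1+\theta_i)1_{I_{2i-1}}+(1-\theta_i)1_{I_{2i}}\big\},\qquad\theta\in[-1,1]^n.$$

Let $\pi_X=2n^2/i$ on $I_{2i-1}\cup I_{2i}$. Then $r_n^2\le12$ and $\ell_n=O(\log n)$, while $\mathcal R_n\ge\frac14\log n$.

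### 3.2. Rate of the MISE for a Normal Error

**Example 1 continued.** For $z=x+iy\in\mathbb C$ and $\gamma\ge0$, put

$$Q_\gamma(z)=A_\gamma x^2+B_\gamma y^2,\qquad A_\gamma=\frac{(1-\rho)\rho^\gamma}{2(1+\rho^{\gamma+1})},\qquad B_\gamma=\frac{(1-\rho)\rho^\gamma}{2(1-\rho^{\gamma+1})}.$$

Both coefficients are strictly decreasing in $\gamma$, and $B_0=1/2$. Define the obstacle

$$\Omega(z)=\begin{cases}\min\{Q_\beta(z),\,y^2/2\},&y\ne0,\\-1,&y=0.\end{cases}$$

The three bounds $Q_\beta$, $y^2/2$, and $-1$ express, in turn, the source condition, the fact that $f$ is a density, and the precision of the data. Let

$$\kappa=\inf\{Q_0(z)-u(z):\ z\in\mathbb C,\ u\text{ subharmonic on }\mathbb C,\ u\le\Omega\}. \tag{3.2}$$

**PROPOSITION 2.** *In Example 1, let $\beta,R>0$. There is a constant $C$ such that, for large $n$,*

$$(\log n)^{-C}n^{-\kappa}\le\mathcal R_n(\mathcal F_\beta(R))\le(\log n)^Cn^{-\kappa}.$$

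*Moreover, with $q=\rho^{\beta+1}$ and $G(x)=\arctan\{(x-q)/\sqrt{1-q^2}\}$,*

$$\frac\beta{\beta+1}<1-\frac{G(\rho^\beta)}{G(1)}\le\kappa\le\frac{1-\rho^\beta}{1-\rho^{\beta+1}}. \tag{3.3}$$

The condition $|\langle f,\varphi_j\rangle|\le C\lambda_j$ of CF (Cor. 1) bounds $\|f\|_\beta$ for every $\beta<1$. The second expression in (3.3) is continuous in $\beta$ and exceeds $1/2$ at $\beta=1$. Their rate $n^{-1/2}$ can therefore be improved by a power of $n$ under their own condition, for every $\rho$.

A different choice of filter cannot produce this gain. Consider the estimators

$$\hat f_w=\sum_j\frac{w_j}{\lambda_j}\Big[\frac1n\sum_{i=1}^n\pi_Y(Y_i)\psi_j(Y_i)\Big]\varphi_j,$$

where the $w_j$ are nonrandom real numbers that may depend on $n$. They include the Tikhonov estimator of CF, iterated Tikhonov, Landweber iteration, and spectral cut-off.

**PROPOSITION 3.** *In Example 1, let $\beta,R>0$. There is a constant $C$ such that, for large $n$,*

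$$\inf_w\sup_{f\in\mathcal F_\beta(R)}\mathrm E_f\|\hat f_w-f\|^2\ge n^{-\beta/(\beta+1)}e^{-C\sqrt{\log n}}.$$

**TABLE 1.** Exponents of $1/n$ in Example 1 with $\rho=1/2$

| $\beta$ | Bound (1.2) | Ceiling for filters | Minimax exponent $\kappa$ |
|---|---|---|---|
| 1/2 | 1/5 | 1/3 | between 0.402 and 0.454 |
| 1 | 1/3 | 1/2 | between 0.616 and 0.667 |
| 2 | 1/2 | 2/3 | between 0.826 and 0.858 |

### 3.3. Adaptation to the Regularity

We return to a general error. Not knowing $\beta$ costs at most one further logarithm. The normalization $\lambda_0\le1$ below can always be arranged by rescaling $\pi_Y$.

**PROPOSITION 4.** *Let Assumption 2 hold with $\lambda_0\le1$. Fix $R>0$ and $n\ge120$. There is a single estimator $\hat f$ such that, for every $\beta>0$ for which $\mathcal F_\beta(R)$ is nonempty,*

$$\sup_{f\in\mathcal F_\beta(R)}\mathrm E_f\|\hat f-f\|^2\le C\log n\,\big\{\mathcal R_n(\mathcal F_\beta(R))+R^2/n^2\big\},$$

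*where $C$ is an absolute constant.*

## 4. CASE WITH ISOLATED ZEROS

Proposition 1, Corollary 1, and Proposition 4 allow the characteristic function of the error to vanish. In that case $\mathcal N(T)$ may be nontrivial, and one may not wish to assume that $f$ is orthogonal to it. CF (Sect. 4) observe that, when the zeros are isolated, $f$ remains identified because it is a density.

Proposition 1 measures how much this constraint is worth. Let Assumption 2 hold, let $f^\dagger$ be the projection of $f$ on $\mathcal N(T)^\perp$, and let $\mathcal C$ be a compact convex subset of $\mathcal N(T)$. The class

$$\mathcal F=\Big\{f\ge0:\ \int f=1,\ \|f^\dagger\|_\beta\le R,\ f-f^\dagger\in\mathcal C\Big\}$$

is convex. Its entropy at radius $2r$ is at most the sum of the entropies, at radius $r$, of $\mathcal C$ and of the ellipsoid $\{\|\cdot\|_\beta\le R\}$. Suppose that $\mathcal F$ has at least two elements and that the entropy of $\mathcal C$ grows at most polynomially in $1/r$. Then (A.2) below gives $\ell_n=O(\log n)$, and the minimax MISE again lies between $r_n^2/80$ and $Cr_n^2\log^2n$.

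## 5. CONCLUSION

For any error density and any convex, totally bounded class, the local packing radius (3.1) determines the minimax MISE up to a constant times $\ell_n^2$. For source classes of a Hilbert–Schmidt convolution operator, this factor is $O(\log^2n)$. In the normal example of CF, the optimal rate is polynomially faster than that of any deterministic spectral filter. The proof of Proposition 1 uses convolution only through the linearity of $f\mapsto g*f$, so it applies unchanged to multivariate data.

Three questions remain open. We do not know whether $\ell_n^2$ can be reduced to $\ell_n$. We have no closed form for $\kappa$. Finally, we have no efficient way to compute the estimators.

## APPENDIX: Proofs

The positive constants $c$ and $C$ do not depend on $n$ and may change from line to line.

**Proof of Lemma 1.** (a) Projecting on a closed ball that contains $\mathcal F$ does not increase the loss, so we consider only estimators with values in this ball. They form a convex, weakly compact subset of $L^2(\mu;L^2_{\pi_X})$, where $\mu$ is the standard normal law on $\mathbb R^n$.

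The law of the sample is absolutely continuous with respect to $\mu$. The average risk under a prior is thus a well-defined convex function of the estimator. It is lower semicontinuous by Fatou's lemma, and hence weakly lower semicontinuous. It is also affine in the prior.

The minimax theorem of Fan (1953) states that $\min\sup=\sup\min$ for a function that is convex and lower semicontinuous in a variable ranging over a compact convex set, and concave in the other variable. This gives (a).

(b) Draw $F^{(1)},\dots,F^{(k)}$ independently from $\Pi$. By convexity, the law of $k^{-1}\sum_iF^{(i)}$ is a prior on $\mathcal F$. Generate each of $kn$ observations by choosing an index $i$ uniformly and sampling from $g*F^{(i)}$.

Revealing the indices can only lower the Bayes risk. Given the indices and the data, the $F^{(i)}$ are independent. Therefore

$$\mathcal R_{kn}\ge k^{-1}\mathrm E\,\mathcal B_N(\Pi),\qquad N\sim\mathrm{Binomial}(kn,1/k).$$

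The integer mean $n$ is a median of $N$, so the right-hand side is at least $\mathcal B_n(\Pi)/(2k)$. Now apply (a). ∎

**Proof of Lemma 2.** By the chain rule for mutual information,

$$\sum_{t=s}^{s+m-1}I(V;Y_{t+1}\mid Y^t)\le\mathrm{Ent}(V\mid Y^s).$$

For $t\ge s$, the label $V$ is a function of $(F,Y^t)$. Given $(F,Y^t)$, the density of $Y_{t+1}$ is $g*F$. Its density given $(Y^t,V)$ is therefore $g*\mathrm E[F\mid Y^t,V]$, and its density given $Y^t$ is $g*\mathrm E[F\mid Y^t]$. Each term of the sum is thus the expected divergence in the statement. Choose the smallest term. ∎

**Proof of Lemma 3.** (a) Write $d=d(f,f')$, and put

$$\tau^2=\frac1{1+3nd^2},\qquad\bar f=\frac{f+f'}2,\qquad f_\pm=\bar f\pm\tau\frac{f-f'}2.$$

These densities belong to $\mathcal F$. We have

$$d^2\le\int\frac{(h-h')^2}{h+h'}\le2d^2,$$

and the same inequalities hold for any other pair of densities. Since $K$ is at most the chi-square divergence,

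$$K(f_\pm,\bar f)\le\tau^2d^2\le\frac{\log2}{2n},\qquad d^2(f_+,f_-)\le2\tau^2d^2\le\frac1n.$$

Hence $\tau\|f-f'\|=\|f_+-f_-\|\le r_n\wedge\omega_n$.

(b) Fix a prior and a minimal cover of $\mathcal F$ by balls of radius $r$. Let $V$ be the index of the first ball containing $F$. Apply Lemma 2 with $s=0$ and $m=n$, and write $F'=\mathrm E[F\mid Y^t,V]$ and $\bar F=\mathrm E[F\mid Y^t]$. Both belong to $\mathcal F$. Orthogonality and Jensen's inequality give

$$\mathcal B_n(\Pi)\le\mathrm E\|F-F'\|^2+\mathrm E\|F'-\bar F\|^2\le r^2+\Phi(\mathcal E(r)/n).$$

Apply Lemma 1(a). ∎

**Proof of Proposition 1.**

*Lower bound.* Take a configuration in (3.1) with separation $r$, and choose one of $f_1,\dots,f_M$ uniformly. The mutual information between its index and $Y^n$ is at most $n\max_iK(f_i,f_0)\le\frac12\log M$. By Fano's inequality, the error probability $p$ of any guess of the index satisfies

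$$\tfrac12\log M\le-p\log p-(1-p)\log(1-p)+p\log M.$$

If $p\le1/20$, this gives $0.45\log M\le0.2$, which is false for $M\ge2$. Guessing the $f_i$ nearest to an estimator now shows that $\mathcal R_n\ge(r/2)^2/20$.

*Upper bound.* Fix a prior $\Pi$. We construct nonrandom times $0=t_0\le t_1\le\cdots$ and labels $V_l$ in a fixed finite set, with $V_l$ a function of $(F,Y^{t_l})$. Write

$$e_l=\mathrm{Ent}(V_l\mid Y^{t_l}),\qquad D_l=\mathrm E\big\|F-\mathrm E[F\mid Y^{t_l},V_l]\big\|^2.$$

Let $V_0$ be the index of the first ball containing $F$ in a minimal cover of radius $r_n$. Then $e_0\le\mathcal E(r_n)$ and $D_0\le r_n^2$.

*Step 1: adding observations.* Given $t_l$ and $V_l$, apply Lemma 2 with $m=8n$. It gives a time $t_{l+1}<t_l+8n$ such that

$$F_l=\mathrm E[F\mid Y^{t_{l+1}},V_l],\qquad\bar F_l=\mathrm E[F\mid Y^{t_{l+1}}]$$

satisfy

$$\mathrm E\,K(F_l,\bar F_l)\le e_l/(8n). \tag{A.1}$$

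Both are finite convex combinations of elements of $\mathcal F$, so both lie in $\mathcal F$.

*Step 2: merging labels.* Condition on $Y^{t_{l+1}}$. Each label $v$ of positive conditional probability gives a value $F_l(v)$ of $F_l$. Put $v$ in the shell with index

$$S(v)=\big\lfloor2nK(F_l(v),\bar F_l)/\log2\big\rfloor.$$

Go through the labels of each shell in a fixed order. Retain $v$ if $F_l(v)$ is at distance greater than $r_n$ from $F_l(v')$ for every $v'$ already retained in that shell. Otherwise assign $v$ to the first such $v'$ at distance at most $r_n$. A retained label is assigned to itself.

Let $V_{l+1}$ be the label to which $V_l$ is assigned. It is a measurable function of $(Y^{t_{l+1}},V_l)$, and hence of $(F,Y^{t_{l+1}})$.

Shell $s$ contains fewer than $2^{s+1}$ retained labels. Otherwise, $M=2^{s+1}$ of them, with center $f_0=\bar F_l$, would form a configuration in (3.1) with separation greater than $r_n$.

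Give mass $4^{-(s+1)}$ to each retained label in shell $s$. The total mass is at most one. Gibbs' inequality and (A.1) then yield

$$e_{l+1}\le2\log2\ \mathrm E\{S(V_l)+1\}\le4n\,\mathrm EK(F_l,\bar F_l)+2\log2\le\frac{e_l}2+2\log2.$$

*Step 3: cost of merging.* The variable $Z=F_l(V_{l+1})$ is a function of $(Y^{t_{l+1}},V_{l+1})$, and hence also of $(Y^{t_{l+1}},V_l)$. It satisfies $\|F_l-Z\|\le r_n$. By orthogonality,

$$D_{l+1}\le\mathrm E\|F-Z\|^2=\mathrm E\|F-F_l\|^2+\mathrm E\|F_l-Z\|^2\le D_l+r_n^2.$$

The last inequality uses $t_{l+1}\ge t_l$.

*Step 4: removing the last label.* For $l=\ell_n-1$, Steps 2 and 3 give

$$e_l\le2^{-l}\mathcal E(r_n)+4\log2<4,\qquad D_l\le\ell_nr_n^2.$$

Lemma 3(a) and (A.1) give $\mathrm E\|F_l-\bar F_l\|^2\le\frac52r_n^2$. Since $t_{l+1}\le8\ell_nn$,

$$\mathcal B_{8\ell_nn}(\Pi)\le\mathrm E\|F-F_l\|^2+\mathrm E\|F_l-\bar F_l\|^2\le(\ell_n+\tfrac52)r_n^2\le4\ell_nr_n^2.$$

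This holds for every prior. Lemma 1, with $k=8\ell_n$, gives

$$\mathcal R_n\le16\ell_n\,\mathcal R_{8\ell_nn}\le64\,\ell_n^2r_n^2.\qquad∎$$

**Proof of Corollary 1.** The class lies in the ellipsoid with semiaxes $a_j=R\lambda_j^\beta$. Discarding the coordinates with $a_j\le r/2$ moves a point by at most $r/2$. The remaining ellipsoid contains the ball of radius $r/2$, so its $r/4$-neighborhood lies in its dilate by $3/2$. A volume comparison for a maximal $r/2$-separated set gives

$$\mathcal E(r)\le\sum_{j:\,a_j>r/2}\log(6a_j/r). \tag{A.2}$$

Each term is at most $Cr^{-2/\beta}\lambda_j^2$. Dominated convergence therefore gives $\mathcal E(r)=o(r^{-2/\beta})$ as $r\to0$. Under geometric decay, (A.2) gives $\mathcal E(r)=O(\log^2(1/r))$. Since $r_n\ge cn^{-1/2}$, part (a) follows from Proposition 1.

Under the hypothesis of (b), $\|T(f-f')\|^2\le Cd^2(f,f')$. Hölder's inequality gives

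$$\|f-f'\|^2\le\|f-f'\|_\beta^{2/(\beta+1)}\|T(f-f')\|^{2\beta/(\beta+1)}\le C\,d(f,f')^{2\beta/(\beta+1)}.$$

Apply Lemma 3(b) with $r^2=\epsilon n^{-\beta/(\beta+2)}$ and $\epsilon>0$ fixed. This yields $\mathcal R_n\le(\epsilon+o(1))n^{-\beta/(\beta+2)}$, and $\epsilon$ is arbitrary. ∎

**Verification of Example 2.** We have $\|f_\theta-f_{\theta'}\|^2=\sum_i(\theta_i-\theta_i')^2/i$, and $Y$ reveals the interval containing $X$. Let the $\theta_i$ be independent random signs. With probability $(1-1/n)^n\ge1/4$, no observation comes from $I_{2i-1}\cup I_{2i}$, and the posterior variance of $\theta_i$ is then one. Hence $\mathcal R_n\ge\frac14\log n$.

Take a configuration in (3.1) and put $k=\log M$. Pinsker's inequality, applied to each pair of intervals, gives $K(f_\theta,f_{\theta'})\ge\sum_i(\theta_i-\theta_i')^2/(2n)$. Any two members therefore satisfy $\sum_i(\theta_i-\theta_i')^2\le4k$. The coordinates $i\ge k/2$ contribute at most $8$ to their squared distance.

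Let $p$ be the number of coordinates with $i<k/2$. For each of them, cut $[-1,1]$ into $\lceil\sqrt{k/(2i)}\rceil$ equal pieces. The number of resulting boxes is at most $\{(2k)^p/p!\}^{1/2}<e^k=M$. Two members thus share a box, and these coordinates contribute at most $4$ to their squared distance. So $r_n^2\le12$.

Finally, Lemma 3(a), applied to a change of $\theta_1$ from $-1$ to $1$, gives $r_n^2\ge4/7$. A grid on $[-1,1]^n$ then gives $\mathcal E(r_n)=O(n\log n)$, so $\ell_n=O(\log n)$. ∎

For the next three proofs we work in Example 1 and write $A=A_\beta$ and $B=B_\beta$, so that $0<A<B<1/2$. Mehler's formula reads

$$k_\gamma(z,z'):=\sum_j\rho^{j(\gamma+1)}\psi_j(z)\psi_j(z')=\frac{\exp\{\frac12A_\gamma(z+z')^2-\frac12B_\gamma(z-z')^2\}}{\sqrt{1-\rho^{2\gamma+2}}}. \tag{A.3}$$

For $0<\eta\le B/2$, let $f_\eta$ be the centered normal density with variance $1/(2\eta)-1$. Then $h_\eta(x):=Tf_\eta(x)=\sqrt{\eta/\pi}\,e^{-\eta x^2}$.

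**LEMMA A.1.** (a) *For $\gamma\ge0$ and $\delta\in L^2_{\pi_X}$, the function $T\delta$ is entire, and*

$$\|\delta\|_\gamma^2=c_\gamma\int_{\mathbb C}|T\delta|^2e^{-2Q_\gamma}\,dx\,dy,\qquad|T\delta(z)|\le C_\gamma\|\delta\|_\gamma\,e^{Q_\gamma(z)}.$$

*In particular, $\|f_\eta\|_\gamma^2\le C_\gamma\eta$ whenever $B_\gamma>B/2$.*

(b) *Let $H$ be entire and real on $\mathbb R$, with $|H(z)|\le\exp(y^2/2-\eta|z|^2)$. Then $H=T\delta$ for a real function $\delta$ with $|\delta|\le C\eta^{-1}f_\eta$.*

**Proof.** (a) We have $2Q_\gamma=(A_\gamma+B_\gamma)|z|^2+(A_\gamma-B_\gamma)\operatorname{Re}z^2$. Consider the space of entire functions that are square integrable against $e^{-2Q_\gamma}$. It is the Fock space with kernel $e^{(A_\gamma+B_\gamma)z\bar z'}$ (Bargmann, 1961), multiplied by $e^{(A_\gamma-B_\gamma)z^2/2}$. By (A.3), its reproducing kernel is a constant multiple of $k_\gamma(z,\bar z')$.

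The functions $\lambda_j^{\gamma+1}\psi_j$ are orthogonal in $L^2_{\pi_Y}$, so no nontrivial square-summable combination of them vanishes. Up to a common factor, they therefore form an orthonormal basis of this space. The identity follows from $T\delta=\sum_j\lambda_j\langle\delta,\varphi_j\rangle\psi_j$, and the pointwise bound from the Cauchy–Schwarz inequality. For the last claim, insert $|h_\eta(z)|^2=(\eta/\pi)e^{-2\eta(x^2-y^2)}$.

(b) Put $\delta(x)=\int H(x+iy)g(y)\,dy$. This function is real and integrable. A contour shift shows that its Fourier transform is $e^{t^2/2}$ times that of $H$, so $g*\delta=H$. By Cauchy's theorem, for every real $x'$,

$$\delta(x)=\frac1{\sqrt{2\pi}}\int H(x'+iy)\,e^{(x'+iy-x)^2/2}\,dy.$$

Taking $x'=x/(1-2\eta)$ gives

$$|\delta(x)|\le C\eta^{-1/2}e^{-\eta x^2/(1-2\eta)}\le C\eta^{-1}f_\eta(x).\qquad∎$$

**Proof of Proposition 2.** We first prove (3.3) and then evaluate $\omega_n$. Complex analysis is used to bound such moduli by Polyanskiy and Wu (2019) and Teh and Polyanskiy (2023). The passage between entire functions and subharmonic envelopes is familiar from Bergman kernel asymptotics; see Berman (2009). Call $u$ *admissible* if it is subharmonic on $\mathbb C$ and $u\le\Omega$.

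*Step 1: proof of (3.3).* The function $-1+2\sqrt B|y|$ is convex and at most $By^2$, so it is admissible. Evaluating at $z=2i\sqrt B$ gives $\kappa\le1-2B$. This is the last inequality in (3.3), and it shows that $\kappa<1$.

For the middle inequality, put

$$a=\sqrt{AB},\qquad\phi_1=\arctan\sqrt{A/B}=G(1),\qquad b=(a\phi_1)^{-1/2}.$$

The map $z=b\sinh(s+i\phi)$ sends the strip $0\le\phi\le\phi_1$ onto the region between the real line and a branch of a hyperbola. The function

$$U=-1+ab^2\big(\phi+\tfrac12\cosh2s\,\sin2\phi\big)$$

is harmonic. It equals $-1$ on $\phi=0$. It equals $Q_\beta$ on $\phi=\phi_1$, because $A\cos^2\phi_1=B\sin^2\phi_1=a\sin\phi_1\cos\phi_1$.

If $u$ is admissible, then $u-U\le0$ on the boundary of the strip and $u-U\le Ce^{2|s|}$ inside it. Since $2<\pi/\phi_1$, the Phragmén–Lindelöf principle gives $u\le U$. Next,

$$\begin{aligned}Q_0-U={}&1+b^2\big(\tfrac12\sin^2\phi-a\sin\phi\cos\phi-a\phi\big)\\&+b^2\sinh^2s\,\big(A_0\cos^2\phi+\tfrac12\sin^2\phi-2a\sin\phi\cos\phi\big).\end{aligned}$$

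The second line is nonnegative because $A_0/2\ge a^2$. The first line has derivative $b^2\cos\phi\,(\sin\phi-2a\cos\phi)$. Its minimum is attained at $\phi_0=\arctan(2a)=G(\rho^\beta)$ and equals $1-\phi_0/\phi_1$.

Thus $Q_0-u\ge1-\phi_0/\phi_1$ in this region. Beyond the hyperbola, $Q_0-u\ge Q_0-Q_\beta$. The latter function increases along rays from the origin and equals $Q_0-U$ on the hyperbola, so the same bound holds there. The lower half-plane is treated by reflection. This proves the middle inequality.

Finally,

$$xG'(x)=\frac{\sqrt{1-q^2}}{x+x^{-1}-2q}$$

is strictly increasing on $[q,1]$. So $G$ is strictly convex as a function of $\log x$ there. Since $G(q)=0$ and $\log\rho^\beta=\frac\beta{\beta+1}\log q$, we get $G(\rho^\beta)<G(1)/(\beta+1)$. This is the first inequality.

For the rest of the proof, let $n$ be large and put

$$L=\tfrac12\log n,\qquad u_0(z)=-2-\tfrac B2\operatorname{Re}z^2.$$

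The function $u_0$ is harmonic and satisfies

$$u_0(z)\le\Omega(z)-\tfrac B2(1+|z|^2). \tag{A.4}$$

*Step 2: upper bound on $\omega_n$.* Let $f\neq f'$ belong to the class, with $d^2(f,f')\le e^{-2L}$, and put $H=T(f-f')$. Lemma A.1(a) gives $|H|\le Ce^{Q_\beta}$. Since $f$ and $f'$ are densities, we also have $|H(z)|\le e^{y^2/2}$. Since $h,h'\le1$, we have $\int_{\mathbb R}H^2\le4e^{-2L}$.

The function

$$v(z)=\frac1{2L}\log\int_0^1\big|H\big(\sqrt L\,(z+s/L)\big)\big|^2ds$$

is subharmonic, because it is a positive multiple of the logarithm of the norm of a Hilbert-space-valued entire function. The three bounds on $H$ give

$$v(z)\le\Omega(z)+\tfrac B2\epsilon(1+|z|^2),\qquad\epsilon=C(\log L)/L.$$

By (A.4), $(1-\epsilon)v+\epsilon u_0$ is admissible, so it is at most $Q_0-\kappa$. Hence $v\le Q_0-\kappa+C\epsilon$ on any fixed disc, with $C$ depending on the disc.

The form $Q_0-Q_\beta$ is positive definite. For a large constant $C_0$, the integral of $|H|^2e^{-2Q_0}$ over $|z|>C_0\sqrt L$ is therefore at most $Ce^{-2\kappa L}$. On the remaining disc, a shift by $s/\sqrt L$ with $0\le s\le1$ changes $Q_0$ by $O(1)$. Averaging over these shifts and rescaling gives

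$$\int_{|z|\le C_0\sqrt L}|H|^2e^{-2Q_0}\le CL\int_{|z|\le2C_0}e^{2L(v-Q_0)}\le L^Ce^{-2\kappa L}.$$

Lemma A.1(a) with $\gamma=0$ yields $\omega_n^2\le L^Cn^{-\kappa}$.

*Step 3: an almost extremal entire function.* Choose an admissible $u_1$ and a point $z_0$ with $Q_0(z_0)-u_1(z_0)\le\kappa+1/L$. Since $u_1\le Q_\beta$, we have $|z_0|\le C$. We claim that, for all $z$,

$$\sup_{|\zeta-z|\le1/L}u_1(\zeta)\le\Omega(z)+C(1+|z|^2)/L. \tag{A.5}$$

For nonreal $z$, this follows from the bound $u_1\le\min(Q_\beta,y^2/2)$, which holds on all of $\mathbb C$.

For real $z$, consider the upper and lower half-discs with center $z$ and radius $r=1+|z|$. The function $u_1+1$ is at most $0$ on their common diameter and at most $Cr^2$ on their arcs. For $|\zeta-z|\le r/2$, the harmonic measure of the arc at $\zeta$ is at most $C|\operatorname{Im}\zeta|/r$. Thus $u_1(\zeta)+1\le Cr|\operatorname{Im}\zeta|$, which proves (A.5).

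Put $u=(1-C_1/L)u_1+(C_1/L)u_0$, where $C_1$ is a large constant. By (A.4) and (A.5),

$$\sup_{|\zeta-z|\le1/L}Lu(\zeta)\le L\Omega(z)-2(1+|z|^2),\qquad Lu(z_0)\ge L\{Q_0(z_0)-\kappa\}-C.$$

We use the one-point case of the extension theorem of Ohsawa (1988). It states that, if $p$ is subharmonic on $\mathbb C$ and $p(z_0)>-\infty$, then there is an entire function $W$ with

$$W(z_0)=e^{p(z_0)},\qquad\int_{\mathbb C}|W|^2e^{-2p}(1+|z-z_0|^2)^{-2}\,dx\,dy\le C,$$

where $C$ is absolute. Take $p=Lu$. The submean inequality on discs of radius $1/L$ gives

$$|W(z)|\le C_2L\,e^{L\Omega(z)-|z|^2}.$$

Replace $W$ by $\{W(z)+\overline{W(\bar z)}\}/2$ or by $\{W(z)-\overline{W(\bar z)}\}/(2i)$, whichever has the larger modulus at $z_0$. This preserves the last bound and reduces $|W(z_0)|$ by a factor of at most two. The function $H(z)=W(z/\sqrt L)/(C_2L)$ is then real on $\mathbb R$. With $\eta=1/L$ and $\zeta_0=\sqrt Lz_0$, it satisfies

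$$\begin{gathered}|H(z)|\le\exp\{\min(Q_\beta(z),y^2/2)-\eta|z|^2\},\\|H(x)|\le e^{-L-\eta x^2}\quad(x\in\mathbb R),\qquad|H(\zeta_0)|\ge cL^{-1}e^{Q_0(\zeta_0)-\kappa L}.\end{gathered}$$

*Step 4: lower bound on $\omega_n$.* By Lemma A.1, $H=T\delta$ with

$$|\delta|\le CLf_\eta,\qquad\|\delta\|_\beta^2\le CL,\qquad\|\delta\|\ge cL^{-1}e^{-\kappa L}.$$

The number $m=\int\delta=\int H$ satisfies $|m|\le C\sqrt Le^{-L}$. Put

$$f_\pm=f_\eta\pm L^{-2}(\delta-mf_\eta).$$

For large $n$ these are densities. They belong to $\mathcal F_\beta(R)$, because $\|f_\pm\|_\beta\to0$. Moreover,

$$d^2(f_+,f_-)\le2L^{-4}\int\frac{(H-mh_\eta)^2}{h_\eta}\le2L^{-4}\int\frac{H^2}{h_\eta}\le2\pi L^{-3}e^{-2L}\le\frac1n.$$

Since $\kappa<1$, the norm of $mf_\eta$ is negligible compared with $\|\delta\|$. Hence $\omega_n\ge\|f_+-f_-\|\ge cL^{-3}e^{-\kappa L}$.

*Step 5: conclusion.* Lemma 3(a) gives $\omega_n\le2r_n$. Apply Proposition 1, and apply Lemma 3(b) with $\Phi(x)=\omega_n^2(1+3nx)$. We obtain

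$$\omega_n^2/320\le\mathcal R_n\le n^{-2}+\omega_n^2\{1+3\mathcal E(1/n)\}.$$

By (A.2), $\mathcal E(1/n)=O(\log^2n)$. Steps 2 and 4 complete the proof. ∎

**Proof of Proposition 3.** For $b>0$, put

$$\nu_j=\lambda_j^{\beta+1}\psi_j(-ib)\big/k_\beta(ib,-ib)^{1/2}.$$

Then

$$\sum_j|\nu_j|^2\rho^{j(\gamma-\beta)}=\frac{k_\gamma(ib,-ib)}{k_\beta(ib,-ib)},\qquad k_\gamma(ib,-ib)=\frac{e^{2B_\gamma b^2}}{\sqrt{1-\rho^{2\gamma+2}}}.$$

So $(|\nu_j|^2)$ is a probability distribution. Differentiating the logarithm twice at $\gamma=\beta$ shows that its mean is $c_1b^2+O(1)$, with $c_1>0$, and that its variance is $O(1+b^2)$.

Choose $b$ so that $c_1b^2=j_n:=\log n/\{(\beta+1)\log(1/\rho)\}$. By Chebyshev's inequality, there is an index $J$ with

$$J=j_n+O(\sqrt{\log n}),\qquad|\nu_J|^2\ge c/\sqrt{\log n}.$$

By (A.3),

$$\Big|\sum_j\nu_j\lambda_j^{\beta+1}\psi_j(z)\Big|=C\exp\Big\{\frac{A-B}2x^2+By^2-\frac{A+B}2(y-b)^2\Big\}.$$

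Let $H$ be this series with all the $\nu_j$ replaced by their real parts, or all by their imaginary parts, whichever leaves the $J$th coefficient larger in modulus. Then $|H(z)|\le C\exp\{(A-B)x^2/2+By^2\}$.

Fix $\eta\le\min\{(B-A)/2,\,1/2-B\}$ so small that $\|f_\eta\|_\beta\le R/2$. By Lemma A.1, $H=T\delta$ with $|\delta|\le Cf_\eta$ and $\|\delta\|_\beta\le1$. For a small constant $c_2$, the two functions

$$f_\eta\pm c_2\Big(\delta-f_\eta\int\delta\Big)$$

belong to $\mathcal F_\beta(R)$ and are at least $f_\eta/2$. Lemma A.1(a) also gives $\langle f_\eta,\varphi_J\rangle=O(\lambda_J^\gamma)$ for some $\gamma>\beta$. For large $n$, one of the two densities, say $f$, therefore satisfies

$$\langle f,\varphi_J\rangle^2\ge c\lambda_J^{2\beta}/\sqrt{\log n}.$$

The asymptotic formula for Hermite polynomials on compact sets (Szegő, 1975, Sect. 8.22) gives $\int_{-1}^1\psi_J^2\ge cJ^{-1/2}$. Since $g*f\ge h_\eta/2$,

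$$\mathrm{var}_f[\pi_Y(Y)\psi_J(Y)]\ge cJ^{-1/2}-R^2\lambda_J^2\ge cJ^{-1/2}.$$

The $J$th coordinate alone contributes

$$(1-w_J)^2\langle f,\varphi_J\rangle^2+\frac{w_J^2}{n\lambda_J^2}\mathrm{var}_f[\pi_Y(Y)\psi_J(Y)]\ge\frac c{\sqrt{\log n}}\min\Big\{\rho^{J\beta},\frac1{n\rho^J}\Big\}$$

to the MISE. Both terms in the minimum equal $n^{-\beta/(\beta+1)}e^{O(\sqrt{\log n})}$. ∎

**Proof of Proposition 4.** We combine the majority device of Nemirovski and Yudin (1983) with the selection rule of Lepski (1990). Since $\lambda_0\le1$, the classes $\mathcal F_\beta(R)$ are nested and lie in the ball of radius $R$.

For $0\le k\le k_n=\lceil\log_2n\rceil$, put $s_k=2^{-k}R$. Let $\mathcal G_k$ be the union of the classes with $\mathcal R_n(\mathcal F_\beta(R))\le s_k^2$. This set is convex. Every prior on it is supported in one of those classes, so Lemma 1(a) gives $\mathcal R_n(\mathcal G_k)\le s_k^2$.

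Form $b=\lceil24\log n\rceil\le n$ disjoint blocks of $m=\lfloor n/b\rfloor$ observations. Since $2bm\ge n$, Lemma 1(b) gives $\mathcal R_m(\mathcal G_k)\le4bs_k^2$. On each block, compute a minimax estimator for $\mathcal G_k$.

Let $S_k$ be the set of points at distance less than $4\sqrt b\,s_k$ from more than half of these estimates. Put $S_k=\emptyset$ if $\mathcal G_k$ is empty. The set $S_k$ is open and has diameter at most $8\sqrt b\,s_k$. For $f\in\mathcal G_k$, the inequalities of Markov and Hoeffding give

$$\mathrm P_f(f\notin S_k)\le e^{-b/8}\le n^{-3}.$$

Fix a dense sequence in the ball of radius $R$. Let $\hat f$ be its first element in $S_0\cap\dots\cap S_k$, for the largest $k$ for which there is one. Put $\hat f=0$ if there is no such $k$.

Given $\beta$, let $k\le k_n$ be the largest index with $\mathcal R_n(\mathcal F_\beta(R))\le s_k^2$. It exists because the estimator $0$ has risk at most $R^2$, and it satisfies

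$$s_k^2\le4\mathcal R_n(\mathcal F_\beta(R))+R^2/n^2.$$

Every $f\in\mathcal F_\beta(R)$ lies in $S_0\cap\dots\cap S_k$ with probability at least $1-(k_n+1)n^{-3}$. On that event $\hat f\in S_k$. Therefore

$$\mathrm E_f\|\hat f-f\|^2\le64\,b\,s_k^2+4R^2(k_n+1)n^{-3},$$

which gives the result. ∎
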